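# MAX Basic Network Creation Games Beyond Trees: Domination, Density and the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the MAX-version of the basic network creation game, each of $n$ players swaps incident edges to reduce its maximum distance to the players it is interested in. Cord-Landwehr, Hüllmann, Kling and Setzer showed that the price of anarchy on general networks is $\Theta(n)$ for arbitrary interests. They asked whether it is smaller for complete interests, the original setting of Alon, Demaine, Hajiaghayi and Leighton.

We show that it is. If the interest graph has a dominating set of size $M$ and players may swap two edges at once, then the diameter of every equilibrium, and hence the price of anarchy, is $\mathcal O(n^{\gamma}M^{1-\gamma})$, where $\gamma<0.787$. For complete interests, the bound $\mathcal O(n^{0.787})$ holds even with single swaps.

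For complete interests and unrestricted simultaneous swaps, we also determine the effect of density. For large fixed $k$ and $n\to\infty$, the price of anarchy over networks with at most $n$ nodes and average degree at least $k$ is $n^{1/(\log_2 k\pm\mathcal O(\log\log k))}$. The same expression gives the largest diameter of a network in which no player gains from $k$ additional edges. For fixed $k$, the previous lower bound on this diameter was $\Omega(n^{1/(k+1)})$.

# 1 Introduction

Network creation games ask how good a network can be when its participants rewire it selfishly. The *basic network creation game* (BNCG) of Alon et al. [2] poses this question without edge prices: a player may only redirect its incident edges. Cord-Landwehr et al. [3] added *interests*, so that a player cares only about its distances to certain other players.

For the maximum distance objective, trees are well understood. Their price of anarchy is constant for complete interests [2] and $\Theta(\sqrt n)$ for arbitrary interests [3]. On general networks, arbitrary interests allow the worst possible value $\Theta(n)$ [3]. For complete interests, Alon et al. found single-swap equilibria of diameter $\Omega(\sqrt n)$, but to our knowledge no upper bound better than $\mathcal O(n)$ has been proved. Whether there is one is the first open question of [3].

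We answer this question, and we identify two quantities that limit the cost of an equilibrium: the domination number of the interest graph and the average degree of the network.

## 1.1 Model & Notions

We use the model of [3]. An instance consists of a set $V$ of $n$ players, a connected *connection graph* $G=(V,E)$, and an *interest graph* on $V$ without isolated nodes. Both graphs are simple and undirected. The neighbors $I(v)$ of $v$ in the interest graph are its *interests*. Interests are *complete* if the interest graph is a clique. A set $Z$ is *dominating* if every player belongs to $Z$ or has an interest in $Z$.

Distances $d(u,v)$ refer to $G$, and $D$ is its diameter. We write $d(W,u):=\min_{w\in W}d(w,u)$ and $B(x,\rho):=\{u\mid d(x,u)\le\rho\}$. The symbol $\log$ denotes the binary logarithm. The *private cost* of $v$ is $c(v):=\max_{u\in I(v)}d(v,u)$.

The *swap* $v:[a\to w]$ replaces the edge $\{v,a\}$ by a new edge $\{v,w\}$. A set of simultaneous swaps of $v$ is an *improving step* if it keeps $G$ connected and lowers $c(v)$. The graph $G$ is

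- a *MAX-equilibrium* if no player has an improving step,
- a *$k$-swap equilibrium* if no player has an improving step with at most $k$ swaps,
- *$k$-insertion-stable* if no player can lower its cost by adding at most $k$ incident edges.

The first and the third property each imply the second.

The *social cost* is $\sum_v c(v)$. The *cost ratio* of $G$ is its social cost divided by the smallest social cost of a connected graph with the same players, interests and number of edges. The *price of anarchy* of a class of equilibria is the largest cost ratio among its members with at most $n$ nodes. Since every private cost is at least $1$, the cost ratio is at most $D$.

## 1.2 Related Work

Fabrikant et al. [5] introduced network creation games with edge prices. Demaine et al. [4] added the maximum distance objective and bounded equilibrium diameters by showing that balls grow quickly. Halevi and Mansour [6] studied nonuniform interests. Recently, Schlegel [9] and Alimi et al. [1] proved that the price of anarchy with edge prices is not constant, for the maximum and the sum objective, respectively. The latter paper also gives sum swap equilibria of unbounded diameter. The growth argument of [4] lets a player buy many edges, which is impossible in a swap game.

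For the BNCG with complete interests, Alon et al. [2] constructed a torus of diameter $\Theta(\sqrt n)$ that is a $1$-swap equilibrium. Its higher-dimensional versions are $k$-insertion-stable and have diameter $\Theta(n^{1/(k+1)})$. The two-dimensional torus is not a MAX-equilibrium in the above sense, since a player can roughly halve its cost by redirecting all four of its edges. We know of no earlier polynomial lower bound for MAX-equilibria with complete interests.

The equilibrium notion of [2] also demands *deletion-criticality*: deleting any edge must raise the cost of both endpoints. Like [3], we do not demand this. Our upper bounds thus cover deletion-critical equilibria, but our constructions are not claimed to be deletion-critical.

Closest to our construction are the Hanoi graphs of Lavrov, Loh and Messegué [8], which are relatives of the Sierpiński graphs [7]. Their nodes are words of length $L$, and words without a common letter are at the maximum distance $2^L-1$. Schlegel [9] used unused letters, together with a subdivision, to rule out deviations in the game with edge prices. We borrow both ideas. However, guaranteeing an unused letter in these graphs requires an alphabet that grows with $L$. For fixed $k$, this gives $k$-insertion-stable graphs of diameter only $n^{\Theta(1/\log\log n)}$.

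## 1.3 Our Contribution

Let $\theta:=1+\sqrt2$ and $\gamma:=1/\log\theta=0.7864\ldots$

In Section 2 we prove that every $2$-swap equilibrium has diameter at most $40n^\gamma M^{1-\gamma}$ if the interest graph has a dominating set of size $M$ (Theorem 2.1). A linear price of anarchy therefore requires a linear domination number. For complete interests, we obtain $\mathcal O(n^\gamma\log n)$ already for $1$-swap equilibria (Theorem 2.7). This answers the question of [3] under the equilibrium notions of both [2] and [3].

In Section 3 we consider complete interests and a large fixed $k$. For MAX-equilibria of average degree at least $k$, and for $k$-insertion-stable graphs, the worst diameter and the price of anarchy are $n^{1/(\log k\pm\mathcal O(\log\log k))}$ (Theorem 3.1). So the exponent decays like $1/\log k$, whereas the tori give $1/(k+1)$. The main new ingredient is a Hanoi-type graph in which the unused letter can be chosen afresh at every scale.

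We do not determine the exact exponent for single swaps with complete interests. It lies between $1/2$ and $\gamma$.

# 2 Maximum Distance Games on General Graphs

In this section we bound the diameter, and with it every private cost. We start with arbitrary interests and two simultaneous swaps.

## 2.1 Private Cost Upper Bound

**Theorem 2.1** *Let $G$ be a $2$-swap equilibrium whose interest graph has a dominating set of size $M$. Then $D\le 40\,n^\gamma M^{1-\gamma}$.*

*Outline of the proof:* A player in the middle of a shortest path can move its two path edges outwards. If its cost is high and this does not help, then another shortest path must branch off sideways (Lemma 2.3). This plays the role that the T-configuration of [3] has in trees. The two halves of the path and the branch all branch again, which makes balls grow superlinearly (Lemma 2.4). Finally, players of low cost can only occur near the dominating set.

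**Definition 2.2 (Branching segment)** *An* $R$-segment *is a shortest path with $2R$ edges, and its middle node $x$ is its* center. *Let $R$ be a positive multiple of $4$, and let $w_1,w_2$ be the two nodes of the segment at distance $R/2$ from $x$. The segment* $\lambda$-branches *if there is a shortest path with $R$ edges starting at $x$ whose node $y$ at distance $3R/4$ from $x$ satisfies*
$$d(\{w_1,w_2\},y)\ge 3R/4-\lambda .$$

**Lemma 2.3** *Let $G$ be a $2$-swap equilibrium and $R$ a positive multiple of $4$. Every $R$-segment whose center $x$ has $c(x)\ge 3R/2$ is $1$-branching.*

**Proof.** Let $a_j$ be the neighbor of $x$ on the segment in the direction of $w_j$. Let $x$ perform the swaps $[a_1\to w_1]$ and $[a_2\to w_2]$, and denote the new distances by $d'$. Going through $w_j$ gives $d'(x,a_j)\le R/2$. Hence the graph stays connected, and $d'(x,u)\le d(x,u)+R/2$ for all $u$.

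The step is not improving, so some $u\in I(x)$ has $d'(x,u)\ge c(x)$. It follows that $d(x,u)\ge R$. Take a shortest path from $x$ to $u$ in $G$, and let $y$ be its node at distance $3R/4$ from $x$. Suppose that $d(w_j,y)\le 3R/4-2$ for some $j$. Then a shortest path from $w_j$ to $y$ avoids $x$, and so does the chosen path from $y$ to $u$. Both survive the swaps, which gives
$$d'(x,u)\le 1+(3R/4-2)+d(y,u)=d(x,u)-1<c(x).$$
This contradicts the choice of $u$. □

**Lemma 2.4 (Growth)** *Let $\lambda\ge1$ and $i\ge0$ be integers, $R=\lambda2^i$, and $x$ the center of an $R$-segment. Suppose that every $R'$-segment with $4\mid R'$, $R'\le R$ and center in $B(x,R)$ is $\lambda$-branching. Then $|B(x,R-\lambda)|\ge\theta^{i-1}$.*

**Proof.** We use induction on $i$. The cases $i\le1$ are trivial. For $i\ge2$, take $w_1,w_2,y$ as in Definition 2.2. The two halves of the segment are $(R/2)$-segments with centers $w_1$ and $w_2$. The second half of the branch is an $(R/4)$-segment with center $y$. The balls $B(w_j,R/2)$ and $B(y,R/4)$ lie in $B(x,R)$, so the induction hypothesis applies to all three segments.

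The balls $B(w_1,R/2-\lambda)$, $B(w_2,R/2-\lambda)$ and $B(y,R/4-\lambda)$ lie in $B(x,R-\lambda)$. They are disjoint, because $d(w_1,w_2)=R$ and $d(w_j,y)>3R/4-2\lambda$. Thus
$$|B(x,R-\lambda)|\ge2\theta^{i-2}+\theta^{i-3}=\theta^{i-1}. \qquad\square$$

**Theorem 2.1 (Restated)** *Let $G$ be a $2$-swap equilibrium whose interest graph has a dominating set of size $M$. Then $D\le 40\,n^\gamma M^{1-\gamma}$.*

**Proof.** Let $Z$ be the dominating set, so that $c(v)\ge d(Z,v)$ for all $v$. Since $M\le n$, we may assume $D\ge10M$. Let $R=2^i$ be the largest power of two with $10MR\le D$.

On a shortest path of length $D$, consider the $2M$ nodes at positions $R+5Rt$ for $0\le t<2M$. Each is the center of an $R$-segment. A node of $Z$ is at distance less than $5R/2$ from at most one of them. So at least $M$ of these centers $x$ satisfy $d(Z,x)\ge5R/2$.

For such an $x$, every node of $B(x,R)$ has cost at least $3R/2$. Lemmas 2.3 and 2.4 give $|B(x,R-1)|\ge\theta^{i-1}$. These balls are disjoint, so $n\ge M\theta^{i-1}$, that is, $2^{i-1}\le(n/M)^\gamma$. The maximality of $R$ now yields $D<40M\,2^{i-1}\le40\,n^\gamma M^{1-\gamma}$. □

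**Corollary 2.5** *For interest graphs with a dominating set of size $M$, the price of anarchy of MAX-equilibria is $\mathcal O(n^\gamma M^{1-\gamma})$. It is $o(n)$ whenever $M=o(n)$, and $\mathcal O(n^\gamma)$ for complete interests.*

A maximum independent set is dominating, so $M$ may be taken to be its size. This is the parameter used for trees in [3, Corollary 3.2]. For $M=\Theta(n)$, the instance of [3, Theorem 2.15] attains our bound up to a constant factor.

**Remark 2.6** *Theorem 2.1 fails for single swaps. Take a cycle with $4\mid n$, and let each node be interested in all other nodes within distance $n/4$. Two opposite nodes dominate. The two farthest interests of a player are at distance $n/2$ from each other, so one new edge cannot bring both closer. Hence the cycle is a $1$-swap equilibrium.*

## 2.2 Single Swaps Suffice for Complete Interests

From here on, interests are complete.

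**Theorem 2.7** *For complete interests, the diameter and the price of anarchy of $1$-swap equilibria are $\mathcal O(n^\gamma\log n)$.*

We obtain branching segments from the following global property, which is also the basis of Section 3.

**Definition 2.8 (Spread)** *For a nonempty set $W\subseteq V$, let $\operatorname{rad}(W):=\max_u d(W,u)$. The graph $G$ is* $(k,\sigma)$-spread *if $\operatorname{rad}(W)\ge D-\sigma$ whenever $1\le|W|\le k$.*

**Lemma 2.9** *Let $G$ be $(k,\sigma)$-spread, and let $W\subseteq B(x,\rho)$ with $1\le|W|\le k$. Let $s\ge0$ be an integer with $\rho+s+\sigma\le D$. Then there is a shortest path with $s$ edges starting at $x$ on which every node $y$ satisfies $d(W,y)\ge d(x,y)-\sigma$.*

**Proof.** Choose $u$ with $d(W,u)\ge D-\sigma$. Then $d(x,u)\ge D-\sigma-\rho\ge s$. A node $y$ on a shortest path from $x$ to $u$ has $d(y,u)\le D-d(x,y)$. Therefore $d(W,y)\ge d(W,u)-d(y,u)\ge d(x,y)-\sigma$. □

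The next observation is due to Alon et al. [2].

**Lemma 2.10** *In a $1$-swap equilibrium with complete interests, $c(w)\ge D-1$ for all $w$.*

**Proof.** Suppose that $c(w)\le D-2$, and choose $v$ with $c(v)=D$. Then $v$ is neither equal nor adjacent to $w$. In a breadth-first search tree rooted at $w$, let $v$ swap the edge to its parent for $\{v,w\}$. Its cost becomes at most $c(w)+1<D$, a contradiction. □

**Lemma 2.11** *A $1$-swap equilibrium with complete interests is $(2,\sigma)$-spread for $\sigma:=15\lfloor\log n\rfloor+19$.*

**Proof.** Put $\rho:=5\lfloor\log n\rfloor+6$, so that $\sigma=3\rho+1$. We may assume $D>\sigma$, and hence $D\ge\rho+8$.

*No ball $B(x,\rho)$ induces a tree.* Suppose that one does, and root the tree at $x$. Call a node *deep* if its subtree contains a node of depth $\rho$. The root is deep by Lemma 2.10. Walk down from $x$ to depth $\rho$, always entering a deep child whose subtree has the fewest nodes of depth $\rho$. This number at least halves at each node with two or more deep children, so the walk contains at most $\lfloor\log n\rfloor$ such nodes. The walk has $5(\lfloor\log n\rfloor+1)$ inner nodes. It therefore contains consecutive nodes $v_0,\dots,v_6$ such that each of $v_1,\dots,v_5$ has only one deep child.

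Let $U$ be the subtree of $v_1$ without the subtree of $v_6$. All nodes of $U$ have depth less than $\rho$, so $\{v_0,v_1\}$ and $\{v_5,v_6\}$ are the only edges of $G$ leaving $U$. Perform the swap $v_0:[v_1\to v_6]$. Every node of $U$ is now within distance $\rho+6\le D-2$ of $v_0$. For $u\notin U$, consider a shortest path from $v_3$ to $u$ in $G$. It leaves $U$ for the last time at $v_0$ or $v_6$, after at least three steps. Its remainder has length at most $D-3$ and survives the swap. So the new cost of $v_0$ is at most $D-2$. By Lemma 2.10 the swap is improving, a contradiction.

*Spread.* Let $W=\{x,w\}$, where $x=w$ is allowed. By the first part, $B(x,\rho)$ contains a cycle of length at most $2\rho+1$. Let $v$ be a node on it. We claim that
$$c(v)\le\operatorname{rad}(\{v,w\})+2\rho .$$
This is clear if $d(v,w)\le1$. Otherwise, let $v$ swap one of its cycle edges for $\{v,w\}$. Removing that edge increases no distance by more than $2\rho-1$. So the new cost of $v$ obeys the claimed bound, and by stability so does $c(v)$. With Lemma 2.10 we conclude
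$$\operatorname{rad}(W)\ge\operatorname{rad}(\{v,w\})-\rho\ge D-1-3\rho. \qquad\square$$

**Proof of Theorem 2.7.** Take $\sigma$ from Lemma 2.11. We may assume $D\ge3\sigma$. Let $i$ be maximal such that $R:=\sigma2^i$ satisfies $3R\le D$. By Lemma 2.9 with $W=\{w_1,w_2\}$, every $R'$-segment with $4\mid R'$ and $R'\le R$ is $\sigma$-branching. Lemma 2.4 gives $n\ge\theta^{i-1}$, and so $D<12\sigma2^{i-1}\le12\sigma n^\gamma$. □

# 3 The Price of Anarchy for Complete Interests and Given Density

Swaps preserve the number of edges, so the average degree is a parameter of the instance. We now determine how the price of anarchy depends on it.

**Theorem 3.1** *There are constants $C$ and $k_0$ such that the following holds for every integer $k\ge k_0$ and all $n$ that are sufficiently large in terms of $k$. For complete interests, consider either*

*(a) the MAX-equilibria of average degree at least $k$, or*

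*(b) the $k$-insertion-stable graphs.*

*Among the members of this class with at most $n$ nodes, the largest diameter and the price of anarchy both lie between*
$$n^{1/(\log k+3\log\log k+C)}\qquad\text{and}\qquad n^{1/(\log k-2\log\log k)} .$$

*Outline of the proof:* Graphs of both classes are $(k,2)$-spread (Lemma 3.2). This forces ball sizes to grow at a rate of almost $k$ per doubling of the radius (Lemma 3.3). For the lower bound, we build a graph with nearly this growth in which any $k+1$ nodes have a common farthest node (Proposition 3.7). We then adjust its degrees so that no player gains even by redirecting all of its edges (Lemma 3.8).

## 3.1 Diameter Upper Bound

**Lemma 3.2** *Let $k\ge1$. If $G$ is $k$-insertion-stable, or a $k$-swap equilibrium of average degree at least $k$, then $G$ is $(k,2)$-spread.*

**Proof.** Let $1\le|W|\le k$. By Lemma 2.10, it suffices to find a player that can attain cost at most $\operatorname{rad}(W)+1$. With insertions, any player does so by connecting to $W$.

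For swaps, take a breadth-first search forest with root set $W$. An edge of $G$ at $v$ is *spare for $v$* unless it joins $v$ to one of its children. Summed over all nodes, the number of spare edges is $2|E|-(n-|W|)>(k-1)n$. So some $v$ has at least $k$ spare edges. Keeping its existing edges to $W$, it can swap spare edges so as to become adjacent to all of $W\setminus\{v\}$.

Consider the forest path from a root to a node $u$. If it avoids $v$, it is intact. If it contains $v$, its part from $v$ to $u$ is intact. In both cases $v$ now reaches $u$ in at most $\operatorname{rad}(W)+1$ steps. □

The following growth argument is in the spirit of [4, 8]. Random sampling makes its exponent asymptotically sharp.

**Lemma 3.3** *Let $\beta\ge1$ and $k\ge3\beta2^\beta\ln(10\beta)$. Every $(k,2)$-spread graph has $D\le80\beta\,n^{1/\beta}$.*

**Proof.** Put $\varepsilon:=1/(10\beta)$ and $R_0:=40\beta$. We show that
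$$|B(x,R)|\ge(R/R_0)^\beta\qquad\text{for all }x\in V\text{ and all real }0\le R\le D/2. \tag{1}$$
The lemma follows with $R=D/2$. For $R\le R_0$, (1) is trivial. By induction on the number of doublings, let $R>R_0$ and assume (1) for all radii up to $R/2$. Suppose that (1) fails for $x$ and $R$.

Let $S$ be the set of nodes at distance exactly $s:=\lfloor R/2\rfloor$ from $x$. Let $Y\subseteq S$ be a maximal set with pairwise distances greater than $2\varepsilon R$. The balls $B(y,\varepsilon R)$, $y\in Y$, are disjoint subsets of $B(x,R)$. Hence $|Y|\le\varepsilon^{-\beta}$.

Each ball $B(y,(\frac12-3\varepsilon)R)$, $y\in Y$, also lies in $B(x,R)$. The fraction of $B(x,R)$ that it occupies is at least
$$(\tfrac12-3\varepsilon)^\beta\ge2^{-\beta}(1-6\varepsilon\beta)=0.4\cdot2^{-\beta}.$$
Draw $k$ nodes independently and uniformly from $B(x,R)$. The probability that some such ball contains none of them is at most $(10\beta)^\beta\exp(-0.4\,k\,2^{-\beta})<1$. So there is a set $W\subseteq B(x,R)$ with $1\le|W|\le k$ that meets all these balls.

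By the maximality of $Y$, every node of $S$ is within distance $R/2-\varepsilon R$ of $W$. Since $\varepsilon R>4$, this distance is less than $s-2$. On the other hand, $R+s+2\le2R\le D$, so Lemma 2.9 gives a node of $S$ at distance at least $s-2$ from $W$. This is a contradiction. □

## 3.2 The Exponent is Asymptotically Tight

Fix integers $r,\ell,J\ge2$ and disjoint alphabets $\Sigma_1,\dots,\Sigma_J$ of size $r$. Letters of $\Sigma_j$ have *level* $j$. We consider words $x_0\dots x_{J\ell-1}$, where *block* $j$ consists of the positions $(j-1)\ell,\dots,j\ell-1$. Each block uses its own alphabet and may borrow two letters from the block above.

**Definition 3.4 (State)** *A* state *$s$ consists of a word $x$ and, for $1\le j<J$, a* register *$z_j$ and two* borrowed letters *$p_j,q_j$. Put $A_J:=\Sigma_J$ and $A_j:=\Sigma_j\cup\{p_j,q_j\}$ for $j<J$. We require*
$$x_i\in A_j\ \text{ for }i\text{ in block }j,\qquad z_j\in\Sigma_j,\qquad p_j,q_j\in A_{j+1}.$$
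*The* mass *of a letter $b$ is*
$$\mu_s(b):=\sum_{i:\,x_i=b}2^i+\sum_{j:\,z_j=b}2^{j\ell}.$$
*Two states are* close *if their masses are equal or differ by the transfer of one unit from one letter to another.*

Every state has total mass $N:=2^{J\ell}-1+\sum_{j=1}^{J-1}2^{j\ell}$. Choosing the entries from level $J$ downwards shows that there are at most $(r+2)^{(\ell+3)J}$ states.

A letter of level $j$ cannot occur above block $j$, and it can occur below block $j$ only if it equals $p_{j-1}$ or $q_{j-1}$. Consequently,
$$\text{in each state, at most }\ell+3\text{ letters of each level have positive mass.} \tag{2}$$

We write $x_{<i}=e$ if all letters before position $i$ equal $e$, and use the same notation for $p$ and $q$. If $x_{<i}=e$ and $x_i=b\ne e$, the *exchange at $i$* sets $x_i:=e$ and $x_{<i}:=b$. For $i=0$ it simply changes $x_0$. This is the edge rule of the Sierpiński graphs [7], and it transfers one unit of mass from $b$ to $e$. If we read $b$ as $0$ and $e$ as $1$, an exchange is a binary increment. So $2^i-1$ exchanges turn $x_{<i}=b$ into $x_{<i}=e$, using only these two letters. We call this *counting from $b$ to $e$*. Its last exchange changes only $x_0$.

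A *target* is a tuple $\omega\in\Sigma_1\times\dots\times\Sigma_J$. Its *terminal state* $t_\omega$ has $z_j=\omega_j$ for all $j<J$, and all of its other entries equal $\omega_J$. Distinct targets have distinct terminal states.

The *route* from a state $s$ towards $\omega$ treats the levels $j=1,\dots,J$ in order. At level $j$, put $e:=\omega_j$ and perform the following rounds.

- **Position rounds.** For each position $i$ of block $j$, in increasing order, let $b:=x_i$. If $b=e$, a single *opening move* sets $p_{<j}:=e$. Otherwise, the opening move performs the exchange at $i$ and sets $p_{<j}:=b$. Then $x_{<i}$ is counted from $b$ to $e$. The last move of this count, the *closing move*, also sets $p_{<j}:=e$.
- **Register round** (if $j<J$). Let $b:=z_j$ and $e':=\omega_{j+1}$. The opening move sets $z_j:=e$, $x_{<j\ell}:=b$, $p_{<j}:=b$ and $q_{<j+1}:=e'$. Then $x_{<j\ell}$ is counted from $b$ to $e'$. The closing move also sets $p_{<j}:=e'$.

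Moves that change nothing are omitted.

**Lemma 3.5** *The route is well defined, passes only through states, and reaches $t_\omega$ in at most $N$ moves. The two ends of each move are close.*

**Proof.** Before the round for position $i$ in block $j$ we have
$$x_{<i}=e,\qquad q_{<j}=e,\qquad p_{<j-1}=e. \tag{3}$$
Indeed, (3) is vacuous at the start. A position round ends with $x_{<i+1}=p_{<j}=q_{<j}=e$, and a register round establishes (3) for the first position of the next block. So all exchanges are applicable, and the route ends in $t_\omega$. A register round starts with $x_{<j\ell}=e$, so its opening move also transfers at most one unit of mass.

We check Definition 3.4. A position round of level $j$ does not change $A_j,\dots,A_J$, and it has $b,e\in A_j$. After each of its moves, the blocks below $j$ contain only $b$ and $e$. Moreover, $q_{<j}=e$, and $p_{<j}=b$ until these blocks contain only $e$, at which point $p_{<j}$ may become $e$. So all requirements hold.

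A register round may change $A_j$. But after each of its moves, blocks $1,\dots,j$ contain only $b\in\Sigma_j$ and $e'=q_j\in\Sigma_{j+1}$. The same argument then applies with $e'$ in place of $e$.

The round for position $i$ has at most $2^i$ moves, and that for register $j$ has at most $2^{j\ell}$. These bounds sum to $N$. □

**Lemma 3.6** *There is a family of sets of states, called* groups, *such that the two ends of every move of every route share a group. Each group consists of at most $2r+4$ pairwise close states, and each state lies in at most $12$ groups.*

**Proof.** Every move is of one of the following kinds.

1. *It changes only $x_0$.* We group the states that agree outside $x_0$. These groups have size at most $r+2$, and each state lies in one.

2. *It is an exchange at some $i\ge1$ and changes nothing else.* At both ends, $i$ is the first position whose letter differs from $x_0$. So each state lies in at most one such pair, and we take these pairs as groups.

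3. *It opens a position round of level $j\ge2$.* We treat $b=e$ and $b\ne e$ as two types. At both ends $q_1=e$, which reveals $j$. If $b\ne e$, then $i$ can be read off as in case 2. For each type, the start state therefore determines the end state. By (3), the end state determines the start state up to $p_{j-1}\in A_j$.

4. *It closes a round of level $j\ge2$.* Position rounds and register rounds form two types, in which $q_1$ has level $j$ and $j+1$, respectively. The move replaces the common value $b$ of $x_0,p_1,\dots,p_{j-1}$ by $q_1$. For each type, the start state determines the end state, and the end state determines the start state up to $b\in A_j$.

5. *It opens a register round.* Its start has $x_{<j\ell}=p_{<j}=q_{<j}=e$ and $z_j=b$. Its end has $x_{<j\ell}=p_{<j}=b$, $z_j=e$ and $q_{<j}=q_j$. At both ends, $j$ is the level of $x_0$. So either end reveals $j$, $b$, $e$ and all entries that the move does not assign. These data determine each end up to $q_j\in A_{j+1}$. We group the ends of all moves with the same data. These groups have size at most $2r+4$, and each state lies in at most two.

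For each of the four types in cases 3 and 4, we group every end state with all of its start states. These groups have size at most $r+3$, and each state lies in at most two per type. In total, a state lies in at most $1+1+8+2=12$ groups.

Within a group, the pairs $(x,z)$ either differ only in $x_0$ (cases 1 and 4) or take at most two values, related by a move (cases 2, 3 and 5). Hence its states are pairwise close. □

**Proposition 3.7** *Let $r,\ell,J\ge2$ and $h:=\ell+4$. There are a graph $H$ with at most $(r+2)^{hJ}$ nodes and an integer $K\ge2^{\ell J}$ with the following properties.*

1. *$H$ is a union of cliques, called groups, of size at most $2r+4$. Each node lies in at most $13$ groups.*
2. *$H$ has diameter at most $K$.*
3. *For every node set $X$ with $h|X|<r$, there are a node $u$ and a function $\psi:V(H)\to\mathbb Z$ such that $\psi=0$ on $X$, $\psi(u)=K$, and $\psi$ varies by at most $1$ on each group.*

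**Proof.** The nodes of $H$ are the pairs $(s,\omega)$ of a state and a target. There are at most $(r+2)^{(\ell+3)J}r^J$ of them. For each fixed $\omega$ we take a copy of the groups of Lemma 3.6. For all $\omega\ne\omega'$ we add the group $\{(t_{\omega'},\omega),(t_\omega,\omega')\}$, called a *link*. Each node lies in at most one link. Two nodes are adjacent if they share a group. This gives property 1.

Put $K:=2N+1$. From $(s,\omega)$ we reach $(s',\omega')$ as follows: take a route to $(t_{\omega'},\omega)$, cross the link if $\omega\ne\omega'$, and take a reversed route from $(t_\omega,\omega')$. By Lemma 3.5, this proves property 2.

For property 3, a node $(s,\omega)$ *excludes* the letters of $\omega$ and the letters of positive mass in $s$. By (2), it excludes at most $h$ letters of each level. So there is a target $\tau$ none of whose letters is excluded by a node of $X$. Define
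$$\psi(s,\omega):=[\omega=\tau]+\sum_{j=1}^J\bigl(\mu_s(\tau_j)+\mu_{t_\omega}(\tau_j)\bigr),$$
where $[\omega=\tau]$ is $1$ if $\omega=\tau$ and $0$ otherwise. Then $\psi=0$ on $X$, and $\psi(u)=2N+1$ for $u:=(t_\tau,\tau)$. On a group with fixed $\omega$, closeness shows that $\psi$ varies by at most $1$. On a link the sum is constant, and only the first term can change. □

In particular, the node $u$ of property 3 is at distance exactly $K$ from every node of $X$.

## 3.3 Construction of MAX-equilibria and the Price of Anarchy

The degrees of $H$ are too large for property 3 to exclude arbitrary simultaneous swaps. We reduce them by routing the edges through hubs.

**Lemma 3.8** *Let $k\ge1$, $\ell,J\ge2$, $h:=\ell+4$ and $r:=4500h^3k$. For complete interests, there is a MAX-equilibrium with minimum degree at least $k$, at most $r(r+2)^{hJ}$ nodes, and diameter at least $2^{\ell J}$.*

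**Proof.** *Construction:* Take $H$ and $K$ from Proposition 3.7. Put $a:=30h$, so that $r=5a^2hk$. Split each group into at most $2r/a+1$ nonempty parts of size at most $a$. For every unordered pair of parts of the same group, possibly equal, create a *hub* whose *members* are the nodes of these parts. For every node $y$ of $H$, create $k$ further hubs with the single member $y$, and create $k$ *copies* of $y$. We also call $y$ the member of each of its copies. The graph $G$ joins every hub to all copies of its members.

Hubs have degree between $k$ and $2ak$. Copies have degree between $k$ and $\Delta:=k+13+26r/a$. By the choice of $a$ and $r$,
$$h\Delta=h(k+13)+\tfrac{26}{30}r<r\qquad\text{and}\qquad h\cdot2a(2ak+1)<r. \tag{4}$$
In particular, $G$ has at most $(k+\Delta)|V(H)|\le r(r+2)^{hJ}$ nodes.

Adjacent nodes of $H$ are members of a common hub, so any two copies are within distance $2K$. Hence copies have cost at most $2K+1$, and hubs have cost at most $2K+2$.

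Given a set $X$ and the corresponding $\psi$ and $u$ from Proposition 3.7, define $\Psi:=2\psi(y)$ on the copies of $y$. On a hub, define $\Psi:=1+2\min\psi$, with the minimum taken over its members. The members of a hub lie in one group, so $\Psi$ changes by exactly $1$ along each edge of $G$. Let $U$ be a hub with the single member $u$. Then $\Psi(U)=2K+1$. Taking for $X$ a single node shows that $G$ has diameter at least $2K+1$.

*Equilibrium:* Let a player $v$ perform any swaps, and let $W$ be its new neighborhood, so that $|W|=\deg(v)$. Only edges at $v$ have changed. Hence its new distance to any node $U\ne v$ is at least $1+d(W,U)$, where $d$ is the distance in $G$.

If $v$ is a copy, let $X$ contain one member of each node of $W$. Then $h|X|<r$ by (4), and we get $\Psi\le1$ on $W$. Thus $d(W,U)\ge2K$. Since $U$ is a hub, $U\ne v$, and the new cost of $v$ is at least $2K+1$.

If $v$ is a hub, let $X$ contain all members of the nodes of $W\cup\{v\}$. Again $h|X|<r$ by (4). Now $\Psi\le1$ on $W\cup\{v\}$, so $U\notin W\cup\{v\}$. Moreover, $\Psi$ vanishes on the copies in $W$ and on all neighbors of the hubs in $W$. Every path in $G$ from $W$ to $U$ therefore contains a node with $\Psi=0$. Thus $d(W,U)\ge2K+1$, and the new cost of $v$ is at least $2K+2$.

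In neither case is the step improving. □

**Proof of Theorem 3.1.** All graphs in the two classes are $1$-swap equilibria, so their social cost is at least $(D-1)|V|$ by Lemma 2.10. A graph with the same number of edges that contains a spanning star has social cost at most $2|V|$. The cost ratio thus lies between $(D-1)/2$ and $D$, and it suffices to estimate $D$.

*Upper bound:* For large $k$, the value $\beta:=\log k-2\log\log k+1$ satisfies the hypothesis of Lemma 3.3. Together with Lemma 3.2, this gives $D\le80\beta n^{1/\beta}$, which is at most $n^{1/(\beta-1)}$ for large $n$.

*Lower bound:* Put $\ell:=\lceil\log k\rceil$, $h:=\ell+4$ and $r:=4500h^3k$. Let $J$ be maximal with $r(r+2)^{hJ}\le n$. For class (a), we use the graph of Lemma 3.8.

For class (b), we use $H$ itself. Suppose that $v$ adds edges to a set $W$ with $|W|\le k$. Since $h(k+1)<r$, some node has distance $K$ from all of $W\cup\{v\}$. So the cost of $v$ is $K$ both before and after the insertion.

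Both graphs have at most $n$ nodes and diameter at least $2^{\ell J}$. For fixed $k$, we have $2^{\ell J}=\Omega(n^{1/\beta'})$, where
$$\beta':=\Bigl(1+\frac4\ell\Bigr)\log(r+2)=\log k+3\log\log k+\mathcal O(1).$$
Choosing $C$ strictly larger than the last term absorbs the constant factors for large $n$. □

**Corollary 3.9** *There is a constant $\delta>0$ such that, for complete interests, the price of anarchy of MAX-equilibria is $\Omega(n^\delta)$ and $\mathcal O(n^\gamma)$.*

# 4 Outlook and Future Work

For complete interests, the price of anarchy on general networks is polynomial but sublinear, and its exponent for average degree at least $k$ is asymptotically $1/\log k$. The main remaining question is the exponent for single swaps. By Lemma 2.11, an upper bound of $n^{1/2+o(1)}$ would follow if every $(2,\sigma)$-spread graph with $\sigma\ge1$ had at least $(D/\sigma)^{2-o(1)}$ nodes. Proposition 3.7 shows that the analogous statement for $(k,\sigma)$-spread graphs, with exponent $k$, is false for large $k$. A proof would therefore have to use a property specific to small $k$.

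It is also open whether the lower bounds of Theorem 3.1 can be attained by deletion-critical graphs, and what the correct dependence on $M$ in Theorem 2.1 is for $M=o(n)$.
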